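# A direct convergence proof for a splitting algorithm for the sum of two accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Qin, Cho and Wang for a viscosity forward-backward algorithm with summable errors. The setting is a $q$-uniformly smooth Banach space, with an $m$-accretive operator and an inverse strongly accretive operator whose sum has a zero. The proof minimizes an averaged distance to the iterates of a Halpern sequence. It uses neither Reich's theorem on the implicit path, nor asymptotic regularity of the iterates, nor Banach limits. With the other parameter restrictions unchanged, the step sizes need only converge to a positive limit.

**Keywords:** accretive operator; Halpern iteration; splitting algorithm; sunny nonexpansive retraction

## 1 Introduction

Variational inequalities and convex programs can often be written as an inclusion $0\in Ax+Bx$, where $A$ is easy to evaluate and $B$ has a computable resolvent. Forward-backward splitting, which goes back to Lions and Mercier [1] and Passty [2], takes advantage of this structure; see [3] for accretive operators in Banach spaces. Qin, Cho and Wang [4, Theorem 3.1] proved strong convergence of a viscosity version with errors in $q$-uniformly smooth spaces. This paper gives a simpler proof of their theorem.

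The shortest earlier route known to us uses Suzuki's comparison argument [5] to pass to Halpern's iteration [6]. It then follows Shioji and Takahashi [7] and Xu [8], whose method is adapted to sequences of mappings in [9, 10]. With $T$ a forward-backward mapping, there are four stages.

- (a) The path $z_t=tu+(1-t)Tz_t$ converges as $t\to0$. This is Reich's theorem [11]. Its proof uses the fixed point property, a minimization, the extraction of convergent subsequences, and a uniqueness argument.
- (b) The iterates satisfy $\|y_{n+1}-y_n\|\to0$ and $\|y_n-Ty_n\|\to0$.
- (c) A double limit in $n$ and $t$, or a Banach limit, transfers an inequality from the path to the iterates.
- (d) A final recursion gives convergence.

The proof in [4] has the same stages and quotes (a). The approach through strongly nonexpansive sequences [12] also relies on (a) and (c).

We minimize along the iterates themselves, after averaging their distances with the algorithm's own weights. Stages (a)–(d) are then replaced by two scalar recursions, (3.4) and (3.6). The sunny nonexpansive retraction is obtained from the limit. Like Reich's proof, ours needs the fixed point property, and we include a short proof of that property too.

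Finding a fixed point among the minimizers of an asymptotic distance is Reich's idea [11]. Morales used an upper limit for this purpose; see [13, Section 3]. Averages that are asymptotically shift invariant, and minimal points with respect to an orbit, are familiar from nonlinear ergodic theory [14, 15]. Kohlenbach and Leuştean [16] replaced the Banach limits of [7] by Cesàro means, while retaining (a). What we have not found in earlier work is the use of the averages (3.3) in the inequality (3.6), which makes (a) and (c) unnecessary.

Section 2 contains the definitions and four known lemmas, all with proofs. Section 3 proves the convergence theorem. Section 4 records two applications in Hilbert spaces.

## 2 Preliminaries

Throughout, $q>1$ and $E$ is a real $q$-uniformly smooth Banach space. Such a space is reflexive. Its generalized duality map $j:E\to E^*$, determined by $\langle x,j(x)\rangle=\|x\|^q$ and $\|j(x)\|=\|x\|^{q-1}$, is single-valued, odd and norm continuous. As in [4], saying that $E$ has the constant $K_q>0$ means that

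$$\|x+y\|^q\le\|x\|^q+q\langle y,j(x)\rangle+K_q\|y\|^q,\qquad x,y\in E. \tag{2.1}$$

Every $q$-uniformly smooth space has such a constant [17].

Let $C\subset E$ be nonempty, closed and convex. A mapping on $C$ is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $0\le\kappa<1$. We write $F(T)$ for the fixed point set of $T$. A retraction $Q$ of $C$ onto a subset is *sunny* if $Q(Qu+t(u-Qu))=Qu$ whenever $u\in C$, $t\ge0$ and $Qu+t(u-Qu)\in C$.

An operator $B:E\to2^E$ with domain $D(B)$ is *$m$-accretive* if, for every $r>0$, the resolvent $J_r=(I+rB)^{-1}$ is a single-valued nonexpansive mapping defined on all of $E$. Its values lie in $D(B)$. For $\alpha>0$, an operator $A:C\to E$ is *$\alpha$-inverse strongly accretive* if

$$\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\qquad x,y\in C.$$

**Lemma 2.1** (cf. [8]). *Let real sequences satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\sum|c_n|<\infty$. Then $\limsup a_n\le\limsup b_n$.*

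*Proof.* If $b_n\le b$ for all $n\ge m$, induction gives

$$a_n-b\le|a_m-b|\prod_{k=m}^{n-1}(1-t_k)+\sum_{k=m}^{n-1}|c_k|,\qquad n\ge m.$$

The product tends to $0$. Let $n\to\infty$, then $m\to\infty$, and take the infimum over such $b$. ∎

**Lemma 2.2** (cf. [3]). *Let $B$ be $m$-accretive with $D(B)\subset C$, and let $A:C\to E$ be $\alpha$-inverse strongly accretive. Put $T_r=J_r(I-rA):C\to C$. Then, for $r,s>0$, we have $F(T_r)=(A+B)^{-1}(0)$ and*

$$\|T_sx-T_rx\|\le|1-s/r|\,\|x-T_rx\|,\qquad x\in C. \tag{2.2}$$

*Moreover, $T_r$ is nonexpansive if $r\le(q\alpha/K_q)^{1/(q-1)}$.*

*Proof.* We have $y=T_rx$ if and only if $v=(x-y)/r-Ax$ lies in $By$. Taking $y=x$ identifies $F(T_r)$. For $y=T_rx$ it also follows that

$$y=J_s(y+sv)=J_s\big(x-sAx+(1-s/r)(y-x)\big),$$

which gives (2.2). The last assertion follows from (2.1), since

$$\|x-x'-r(Ax-Ax')\|^q\le\|x-x'\|^q-r(q\alpha-K_qr^{q-1})\|Ax-Ax'\|^q.\qquad ∎$$

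The next lemma is a form of Baillon's fixed point theorem [18]. The proof uses the classical method of minimal invariant sets [19].

**Lemma 2.3.** *Let $T:C\to C$ be nonexpansive. Let $\varphi:C\to[0,\infty)$ be convex and continuous, with bounded sublevel sets and $\varphi\circ T\le\varphi$. Then some fixed point of $T$ minimizes $\varphi$.*

*Proof.* By reflexivity, the minimizers form a nonempty, weakly compact, convex, $T$-invariant set. By Zorn's lemma, it contains a minimal nonempty closed convex $T$-invariant set $D$. Fix $v\in D$. The fixed points $z_n\in D$ of the contractions $\frac1nv+(1-\frac1n)T$ satisfy $\|z_n-Tz_n\|\to0$. Passing to a subsequence, assume that $z_n\to w\in D$ weakly.

The function $\psi(a)=\limsup\|z_n-a\|^q$ has closed, convex, $T$-invariant sublevel sets in $D$. By minimality, it equals a constant $\rho$ on $D$.

Since $q>1$, we can fix $t\in(0,1)$ with $\lambda:=(1+t)^q-2K_qt^q>1$. For $a\in D$ and $h=t(a-w)$, two applications of (2.1) give

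$$\|z_n-a-h\|^q+\|z_n-a+h\|^q\le2\|z_n-a\|^q+2K_qt^q\|a-w\|^q.$$

By weak lower semicontinuity, the first term has lower limit at least $(1+t)^q\|a-w\|^q$. The second has upper limit $\rho$, because $a-h\in D$. Hence $\lambda\|a-w\|^q\le\rho$ for all $a\in D$. Taking $a=z_m$ and letting $m\to\infty$ gives $\lambda\rho\le\rho$. Thus $\rho=0$, $D=\{w\}$ and $Tw=w$. ∎

**Lemma 2.4** (cf. [20]). *Let $Z\subset C$ and $Q:C\to Z$. Suppose that, for every $u\in C$, the point $p=Qu$ satisfies*

$$\langle u-p,j(z-p)\rangle\le0,\qquad z\in Z. \tag{2.3}$$

*Then $Q$ is the unique sunny nonexpansive retraction of $C$ onto $Z$.*

*Proof.* If two pairs $(u,p),(u',p')\in C\times Z$ satisfy (2.3), addition gives $\|p-p'\|^q\le\langle u-u',j(p-p')\rangle$. So $u$ determines $p$, and $Q$ is nonexpansive. The pairs $(z,z)$ with $z\in Z$ and $(Qu+t(u-Qu),Qu)$ with $t\ge0$ satisfy (2.3), so $Q$ is a sunny retraction.

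If $R$ is any sunny nonexpansive retraction onto $Z$ and $p=Ru$, then $\|p-z\|^q\le\|p-z+t(u-p)\|^q$ for $z\in Z$ and $0<t<1$. Applying (2.1), dividing by $t$ and letting $t\to0$ gives (2.3). Hence $R=Q$. ∎

## 3 Main results

**Theorem 3.1.** *Let $E$ be a real $q$-uniformly smooth Banach space with constant $K_q$. Let $B$ be $m$-accretive, and let $C$ be a closed convex set containing $D(B)$. Suppose that $A:C\to E$ is $\alpha$-inverse strongly accretive, that $Z=(A+B)^{-1}(0)$ is nonempty, and that $f:C\to C$ is a $\kappa$-contraction. Given $\{e_n\}\subset E$ and a bounded sequence $\{f_n\}\subset C$, define*

$$x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nJ_{r_n}(x_n-r_nAx_n+e_n)+\gamma_nf_n,\qquad n\ge0,$$

*where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and*

1. *$\alpha_n+\beta_n+\gamma_n=1$;*
2. *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
3. *$\sum|\beta_{n+1}-\beta_n|<\infty$;*
4. *$0<r_n\le(q\alpha/K_q)^{1/(q-1)}$ and $r_n\to r$ for some $r>0$;*
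5. *$\sum\|e_n\|<\infty$ and $\sum\gamma_n<\infty$.*

*Then there is a unique sunny nonexpansive retraction $Q$ of $C$ onto $Z$, and $\{x_n\}$ converges strongly to the unique point $x$ with $x=Qf(x)$.*

*Proof.* Write $S_n=T_{r_n}$ and $T=T_r$. By Lemma 2.2, these are nonexpansive self-mappings of $C$ with fixed point set $Z$, and $S_nz\to Tz$ for each $z\in C$. Restrictions (1), (3) and (5) give

$$\sum|\alpha_{n+1}-\alpha_n|<\infty. \tag{3.1}$$

Fix $u\in C$ and consider the Halpern sequence

$$y_0=u,\qquad y_{n+1}=\alpha_nu+(1-\alpha_n)S_ny_n. \tag{3.2}$$

For $z\in Z$, induction gives $\|S_ny_n-z\|\le\|y_n-z\|\le\|u-z\|$, so $\{y_n\}$ and $\{S_ny_n\}$ are bounded. For $z\in C$, define

$$\varphi_0(z)=\|y_0-z\|^q,\qquad\varphi_{n+1}(z)=(1-\alpha_n)\varphi_n(z)+\alpha_n\|y_{n+1}-z\|^q, \tag{3.3}$$

and put $\varphi=\limsup\varphi_n$. Each $\varphi_n$ is a convex combination of the functions $\|y_k-\cdot\|^q$. Since $\{y_k\}$ is bounded, $\varphi$ is finite, convex and Lipschitz on bounded sets, and its sublevel sets are bounded.

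*First, we show that a point of $Z$ minimizes $\varphi$.* Fix $z\in C$, and put $g_n=\|y_{n+2}-Tz\|^q$ and $d_n=\varphi_{n+1}(Tz)-\varphi_n(z)$. By (3.3),

$$d_{n+1}=(1-\alpha_n)d_n+\alpha_n\big(g_n-\|y_{n+1}-z\|^q\big)+(\alpha_{n+1}-\alpha_n)\big(g_n-\varphi_{n+1}(Tz)\big). \tag{3.4}$$

The last term is absolutely summable by (3.1). Also $\limsup(g_n-\|y_{n+1}-z\|^q)\le0$, because $\{y_n\}$ is bounded and

$$\|y_{n+1}-Tz\|\le\|y_n-z\|+\|S_nz-Tz\|+\alpha_n\|u-Tz\|.$$

Lemma 2.1 gives $\limsup d_n\le0$, and hence $\varphi(Tz)\le\varphi(z)$. By Lemma 2.3, some $p\in Z$ minimizes $\varphi$ over $C$.

*Next, we show that $y_n\to p$.* For $z\in Z$, put $s_n=\|y_n-z\|^q$ and $b_n=\langle u-z,j(y_n-z)\rangle$. Subtract $z$ from (3.2), apply $j(y_{n+1}-z)$, and use Young's inequality:

$$\begin{aligned}s_{n+1}&\le\alpha_nb_{n+1}+(1-\alpha_n)\|y_n-z\|\,\|y_{n+1}-z\|^{q-1}\\&\le\alpha_nb_{n+1}+(1-\alpha_n)\frac{s_n+(q-1)s_{n+1}}q.\end{aligned}$$

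After rearrangement, this reads

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\big(qb_{n+1}-(q-1)s_{n+1}\big). \tag{3.5}$$

Now take $z=p$. For $0<t<1/q$, put $p_t=p+t(u-p)\in C$ and

$$V_n=ts_n+\varphi_n(p_t)-\big(1-(q-1)t\big)\varphi_n(p).$$

Combining (3.3) with (3.5) gives

$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\big[\|y_{n+1}-p_t\|^q-s_{n+1}+qtb_{n+1}\big]. \tag{3.6}$$

By (2.1), applied to $y_{n+1}-p$ and $-t(u-p)$, the square bracket is at most $Lt^q$, where $L=K_q\|u-p\|^q$. So $\limsup V_n\le Lt^q$ by Lemma 2.1. As $1-(q-1)t>0$, we obtain

$$\limsup_{n\to\infty}\big(ts_n+\varphi_n(p_t)\big)\le\big(1-(q-1)t\big)\varphi(p)+Lt^q. \tag{3.7}$$

The left side is at least $\varphi(p_t)\ge\varphi(p)$. Hence $(q-1)\varphi(p)\le Lt^{q-1}$, and letting $t\to0$ gives $\varphi(p)=0$. Now (3.7) gives $\limsup s_n\le Lt^{q-1}$ for all small $t$. Therefore $y_n\to p$.

*To identify the limit,* return to (3.5) with an arbitrary $z\in Z$. We now know that

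$$s_n\to s=\langle p-z,j(p-z)\rangle,\qquad b_n\to b=\langle u-z,j(p-z)\rangle.$$

Lemma 2.1 gives $s\le qb-(q-1)s$, that is, $s\le b$. This is (2.3). By Lemma 2.4, the formula $Qu=\lim y_n$ defines the unique sunny nonexpansive retraction of $C$ onto $Z$.

*Finally, we compare $\{x_n\}$ with a Halpern sequence,* as in [5]. Let $x$ be the unique fixed point of the contraction $Qf$, and take $u=f(x)$ in (3.2). Then $y_n\to x$. By convexity $x_n\in C$, and by restriction (1),

$$\begin{aligned}x_{n+1}-y_{n+1}={}&\alpha_n\big(f(x_n)-f(x)\big)+\gamma_n(f_n-S_ny_n)\\&+\beta_n\big(J_{r_n}(x_n-r_nAx_n+e_n)-S_ny_n\big).\end{aligned}$$

Put $M=\sup\|f_n-S_ny_n\|<\infty$. Since $J_{r_n}$ and $S_n$ are nonexpansive and $\beta_n\le1-\alpha_n$,

$$\|x_{n+1}-y_{n+1}\|\le\big(1-(1-\kappa)\alpha_n\big)\|x_n-y_n\|+\kappa\alpha_n\|y_n-x\|+\|e_n\|+M\gamma_n.$$

Lemma 2.1, with $t_n=(1-\kappa)\alpha_n$, gives $\|x_n-y_n\|\to0$. Hence $x_n\to x$. ∎

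**Remark 3.2.** Theorem 3.1 contains [4, Theorem 3.1]. There $C=\overline{D(B)}$, and the step sizes obey the same upper bound together with

$$\liminf r_n>0,\qquad\sum|r_{n+1}-r_n|<\infty.$$

These conditions imply (4), but not conversely. Equality in the upper bound is allowed, and no convexity property of the norm is assumed. If $A$ and $f$ are given only on a convex domain $D(B)$, they are Lipschitz and extend to its closure with the same constants, so that case is covered as well.

**Corollary 3.3.** *Let $E$, $B$, $C$ and $f$ be as in Theorem 3.1, with $B^{-1}(0)\ne\emptyset$. Suppose that $\{\alpha_n\}\subset[0,1]$ satisfies restriction (2) and (3.1), and that the positive numbers $r_n$ converge to a positive limit. Then*

$$x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{r_n}x_n$$

*converges strongly to the point $x=Qf(x)$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $B^{-1}(0)$.*

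*Proof.* Take $A=0$, $e_n=0$ and $\gamma_n=0$. The constant $\alpha$ is then arbitrary, so it can be chosen large enough for (4). ∎

## 4 Applications

Let $H$ be a real Hilbert space, and write $P_C$ for the metric projection onto a nonempty closed convex set $C$. Here $q=2$, $K_2=1$, and (2.3) characterizes the metric projection. The subdifferential of a proper lower semicontinuous convex function on $H$ is $m$-accretive, and its resolvents are the proximal mappings [21].

We first consider the variational inequality with solution set

$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

**Theorem 4.1.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone with $VI(C,A)\ne\emptyset$. Let $f:C\to C$ be a contraction and let $\{f_n\}\subset C$ be bounded. Suppose that the parameters and errors are as in Theorem 3.1, with upper bound $2\alpha$ in (4). Then*

$$x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nP_C(x_n-r_nAx_n+e_n)+\gamma_nf_n$$

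*converges strongly to the point $x=P_{VI(C,A)}f(x)$.*

*Proof.* Let $B$ be the subdifferential of the indicator function of $C$. Then $D(B)=C$, $J_r=P_C$ and $(A+B)^{-1}(0)=VI(C,A)$, so Theorem 3.1 applies. ∎

The second application is to convex minimization.

**Theorem 4.2.** *Let $h:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with a nonempty set $Z$ of minimizers. Let $f:H\to H$ be a contraction and let $\{f_n\}\subset H$ be bounded. Suppose that the parameters and errors are as in Theorem 3.1, without the upper bound in (4). Then*

$$x_0\in H,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_n\operatorname*{arg\,min}_{z\in H}\Big\{h(z)+\frac{\|z-x_n-e_n\|^2}{2r_n}\Big\}+\gamma_nf_n$$

*converges strongly to the point $x=P_Zf(x)$.*

*Proof.* Apply Theorem 3.1 with $C=H$, $B=\partial h$, $A=0$ and $2\alpha\ge\sup r_n$. ∎

## References

1. Lions, PL, Mercier, B: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 964–979 (1979)
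2. Passty, GB: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. 72, 383–390 (1979)
3. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Forward-backward splitting methods for accretive operators in Banach spaces. Abstr. Appl. Anal. 2012, Article ID 109236 (2012)
4. Qin, X, Cho, SY, Wang, L: Convergence of splitting algorithms for the sum of two accretive operators with applications. Fixed Point Theory Appl. 2014, 166 (2014). (The copy consulted lacks its title page; this attribution is from memory.)
5. Suzuki, T: Moudafi's viscosity approximations with Meir–Keeler contractions. J. Math. Anal. Appl. 325, 342–352 (2007)
6. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. 73, 957–961 (1967)
7. Shioji, N, Takahashi, W: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. 125, 3641–3645 (1997)
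8. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. 66, 240–256 (2002)
9. Aoyama, K, Kimura, Y, Takahashi, W, Toyoda, M: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal. 67, 2350–2360 (2007)
10. Chancelier, JP: Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces. arXiv:0712.1172
11. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. 75, 287–292 (1980)
12. Aoyama, K, Toyoda, M: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757
13. Kohlenbach, U, Sipoş, A: The finitary content of sunny nonexpansive retractions. arXiv:1812.04940
14. Brézis, H, Browder, FE: Nonlinear ergodic theorems. Bull. Am. Math. Soc. 82, 959–961 (1976)
15. Beauzamy, B, Enflo, P: Théorème de point fixe et d'approximation. Ark. Mat. 23, 19–34 (1985)
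16. Kohlenbach, U, Leuştean, L: On the computational content of convergence proofs via Banach limits. Philos. Trans. R. Soc. A 370, 3449–3463 (2012)
17. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. 16, 1127–1138 (1991)
18. Baillon, JB: Quelques aspects de la théorie des points fixes dans les espaces de Banach I. Séminaire d'Analyse Fonctionnelle, École Polytechnique, Exp. No. 7 (1978–1979)
19. Kirk, WA: A fixed point theorem for mappings which do not increase distances. Am. Math. Mon. 72, 1004–1006 (1965)
20. Bruck, RE: Nonexpansive projections on subsets of Banach spaces. Pac. J. Math. 47, 341–355 (1973)
21. Moreau, JJ: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. Fr. 93, 273–299 (1965)
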